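\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Iteration-Complexity of a Subgradient Method with Momentum on Riemannian Manifolds with Lower Bounded Ricci or Sectional Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
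\maketitle

\begin{abstract}
A randomized subgradient method with momentum is studied for Lipschitz convex functions on a complete Riemannian manifold of dimension $n$. With exogenous step-sizes, it reaches accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ iterations when only the Ricci curvature is bounded below, with polynomial dependence on $n$ and on the curvature bound. Under a lower bound on the sectional curvature, a line search gives $\tilde O(\zeta\sqrt n/\epsilon)$ oracle calls, where $\zeta$ is the usual curvature factor. The known bound for the subgradient method is $O(\zeta/\epsilon^2)$ and requires the sectional curvature hypothesis.
\end{abstract}

\section{Introduction}
We study how many subgradient steps are needed to solve approximately the problem
\begin{equation}\label{eq:P}
\min\{f(p)~:~p\in\M\},
\end{equation}
where $\M$ is a {\it complete connected Riemannian manifold} of dimension $n\ge2$ and $f:\M\to\mathbb R$ is {\it convex and Lipschitz continuous} with constant $\tau>0$. Let $f^*$ be the optimal value, and suppose that a minimizer lies within distance $R>0$ of a given point $x_0$. We call $p$ an {\it $\epsilon$-solution} if $f(p)-f^*\le\epsilon\tau R$. For a curvature bound $\kappa\le0$ we set
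\[
\hk:=\sqrt{|\kappa|},\qquad \zeta:=5(1+\hk R).
\]

The subgradient method was brought to manifolds of non-negative sectional curvature in \cite{FO}, and its complexity there was found in \cite{BFM}. Negative lower bounds $\kappa$ on the sectional curvature were treated by Zhang and Sra \cite{ZS} on bounded domains of Hadamard manifolds, and by Ferreira, Louzeiro and Prudente \cite{FLP} on complete manifolds. The main theorem of the latter paper, \cite[Theorem 2]{FLP}, states that step-sizes $t_k$ give
\begin{equation}\label{eq:FLP}
\min_{k\le N}f(p_k)-f^*\le\tau\,\frac{d_0^2+C_*\sum_{k\le N}t_k^2}{2\sum_{k\le N}t_k},
\end{equation}
where $d_0$ is the initial distance to a minimizer and $C_*\ge1+\hk d_0$ is explicit. The right-hand side is never below $\tau d_0\sqrt{C_*/(N+1)}$, which corresponds to order $\zeta/\epsilon^2$ iterations. Polyak's step-size gives the same order \cite{FLP,CB}. See \cite{BCLM} for recent asymptotic results.

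Criscitiello and Boumal \cite{CB} conjectured that $\zeta/\epsilon^2$ is the optimal dimension-free complexity of deterministic methods, and this was proved in \cite{Cr,Wu}. When the dimension is taken into account, Rusciano's method \cite{Ru} uses $\tilde O(n^2\zeta)$ oracle calls on Hadamard manifolds, but each call requires a centerpoint of the current localization set. An efficient ellipsoid method is available in constant curvature \cite{CMB}. Here $\tilde O$ hides powers of $\ln(n\zeta/\epsilon)$. All these results restrict the sectional curvature.

We improve \eqref{eq:FLP} in its hypothesis and in its rate, by adding momentum and randomness to the iteration.
\begin{itemize}
\item Theorem~\ref{th:ricci} assumes only $\Ric\ge(n-1)\kappa$. It gives an $\epsilon$-solution in $\tilde O(n^2\zeta^3/\epsilon+n^2\zeta^4)$ iterations, each consisting of one subgradient and one geodesic step. Sectional curvatures, injectivity radii and sizes of level sets do not enter. We know of no earlier complexity bound for a subgradient method under this hypothesis.
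\item Theorem~\ref{th:sec} keeps the hypotheses of \cite{FLP} and bounds the error of the {\it last} iterate by $O(\tau R\zeta\sqrt{n\ln N}/N)$. The resulting oracle complexity is never of larger order than $\zeta/\epsilon^2$. Up to logarithms, it is below both $\zeta/\epsilon^2$ and $n^2\zeta$ when $n^{-3/2}\ll\epsilon\ll n^{-1/2}$.
\end{itemize}
Some dependence on $n$ is unavoidable, since the rate $N^{-1/2}$ is optimal in $\mathbb R^n$ for large $n$ \cite{NY}. Unlike \eqref{eq:FLP}, our results are probabilistic, and the method uses $\tau$, $R$ and $\kappa$. It also draws a few points uniformly from small metric balls, an operation that does not involve $f$.

Several ingredients are borrowed. The iteration of Theorem~\ref{th:ricci} is a Riemannian form of the bouncy particle sampler \cite{PW,BVD}, used with annealing as in \cite{KV}. Bochner's formula was used to obtain $L^2$ mixing rates for such dynamics in \cite{LW}, and for related dynamics on manifolds in \cite{EL}. We do not use mixing. Instead we compare the iterates with a diffusion far from equilibrium, in the spirit of the relative entropy method \cite{Yau}. The iteration of Theorem~\ref{th:sec} resembles double averaging \cite{NS}, its potential function is of the type used in \cite{AOBL,KY}, and Lemma~\ref{lem:fluct} adapts the time-reversal argument of \cite{Crooks}.

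Section~\ref{sec:aux} collects the facts from geometry that we use. Section~\ref{sec:main} describes the method and proves the two theorems. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} some final comments.

\section{Notations and basic concepts}\label{sec:aux}
We write $d$ for the Riemannian distance, $\vol$ for the Riemannian measure and $B[p,r]$ for a closed ball. The gradient, Hessian and Laplacian are $\nabla$, $\nabla^2$ and $\Delta$, and tensors carry the Hilbert--Schmidt norm. We put $a_\pm:=\max\{\pm a,0\}$. The letter $C$ denotes universal constants that may change from line to line. Recall that the geodesic flow preserves the Liouville measures on the tangent bundle $T\M$ and on the unit tangent bundle $S\M$.

A function is {\it convex} if it is convex along every geodesic. A vector $s\in T_p\M$ is a {\it subgradient} of $f$ at $p$ if
\begin{equation}\label{eq:sub}
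f(\exp_pv)\ge f(p)+\ip sv,\qquad\forall~v\in T_p\M.
\end{equation}
Subgradients exist everywhere and have norm at most $\tau$. The oracle returns $f(p)$ and a subgradient $s(p)$, and we assume that $p\mapsto s(p)$ is a Borel map. By \eqref{eq:sub}, along any geodesic $\gamma$ the function $\ip{s(\gamma(t))}{\gamma'(t)}$ is nondecreasing and equals $(f\circ\gamma)'(t)$ almost everywhere.

The following inequality is \cite[Lemma 5]{ZS} combined with the hinge version of Toponogov's theorem \cite[Theorem 2.2]{CE}, in which only one side has to be minimal.

\begin{lemma}\label{lem:hinge}
Let the sectional curvature be at least $\kappa$, and let $q=\exp_p\xi$ with $\|\xi\|=d(p,q)\le5R$. Then
$d^2(\exp_pv,q)\le d^2(p,q)-2\ip\xi v+\zeta\|v\|^2$ for all $v\in T_p\M$.
\end{lemma}

Under a Ricci bound we have only the Laplacian and Bishop--Gromov comparisons \cite{Pe}.

\begin{proposition}\label{pr:comp}
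Let $\Ric\ge(n-1)\kappa$, $o\in\M$ and $r=d(\cdot,o)$. Then $\Delta r\le(n-1)(1/r+\hk)$ in the sense of distributions, and
\begin{equation}\label{eq:BG}
\vol B[o,b]\le(b/a)^ne^{n\hk(b-a)}\vol B[o,a],\qquad 0<a\le b.
\end{equation}
\end{proposition}

The next result is the smoothing theorem of Greene and Wu \cite[Section 2]{GW}.

\begin{proposition}\label{pr:GW}
If $F:\M\to\mathbb R$ is convex and $\beta$-Lipschitz, then for each $\varepsilon>0$ there is $V\in C^\infty(\M)$ with $|V-F|\le\varepsilon$, $\|\nabla V\|\le\beta+\varepsilon$ and $\nabla^2V\ge-\varepsilon$.
\end{proposition}

Finally, we need standard facts on weighted heat semigroups; see \cite[Chapter 3 and Theorem 5.5.2]{BGL}. Item (b) is the integrated Bochner formula, and (c) is Hamilton's gradient estimate.

\begin{proposition}\label{pr:heat}
Let $V\in C^\infty(\M)$ satisfy $\Ric+\nabla^2V\ge-\lambda$, where $\lambda\ge0$. Set $\pi:=e^{-V}\vol$ and $\cL:=\Delta-\ip{\nabla V}{\nabla\,\cdot}$, and let $\|\cdot\|_j$ be the norm of $L^j(\pi)$.
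\begin{itemize}
\item[(a)] $\cL$ is essentially self-adjoint on $C_c^\infty(\M)\subset L^2(\pi)$. The semigroup $P_\theta=e^{\theta\cL}$ is Markov and preserves $\pi$-integrals.
\item[(b)] $\|\nabla^2u\|_2^2\le\|\cL u\|_2^2+\lambda\|\nabla u\|_2^2$ for all $u$ in the domain of $\cL$.
\item[(c)] If $0\le g\le M$ and $g$ is not a.e.\ zero, then $P_\theta g$ is smooth and positive for $\theta>0$, and
$\|\nabla\ln P_\theta g\|^2\le(1/\theta+2\lambda)\ln(M/P_\theta g)$.
\end{itemize}
\end{proposition}

\section{Iteration-Complexity of the Subgradient Method with Momentum}\label{sec:main}
Fix a minimizer $q$ of \eqref{eq:P} with $d(x_0,q)\le R$. The method is applied to $f/\tau$ and never uses $f^*$. Hence, {\it in the algorithms and the proofs we assume that $\tau=1$ and $f^*=0$.}

\begin{algo}[Subgradient algorithm with momentum]\label{alg:1}\leavevmode
\begin{description}
\item[Step 0.] Take $p_0\in\M$ and $w_0\in T_{p_0}\M$, and set $k=0$.
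\item[Step 1.] Let $s_k:=s(p_k)$. Choose $\alpha_k\ge0$, $t_k>0$ and $\mu_k\in(0,1]$, and compute
\[
v_k:=w_k-\alpha_ks_k,\qquad\gamma_k(t):=\exp_{p_k}(tv_k),\qquad p_{k+1}:=\gamma_k(t_k),\qquad w_{k+1}:=\mu_k\gamma_k'(t_k).
\]
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

We consider two ways of choosing the parameters.

\begin{strategy}[Exogenous step-size]\label{st:1}
Let $\beta,\ell>0$. Draw $w_0$ uniformly from the unit sphere of $T_{p_0}\M$. Take $\mu_k=1$, and let the $t_k$ be independent exponential variables with rate $2\beta+1/\ell$. Take $\alpha_0=0$ and, for $k\ge1$,
\[
\alpha_k=\frac{2\ip{s_k}{w_k}}{\|s_k\|^2}\ \text{ with probability }\ \frac{\ip{s_k}{w_k}_+}{2},\qquad\alpha_k=0\ \text{ otherwise}.
\]
After each iteration, stop and return $p_{k+1}$ with probability $1/(1+2\beta\ell)$.
\end{strategy}

We call this a {\it $(\beta,\ell)$-run} from $p_0$. Its velocity has unit length and is occasionally reflected in the hyperplane orthogonal to the subgradient. A run has $1+2\beta\ell$ iterations on average.

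The second strategy uses a parameter $\eta>0$ and a counter $A>0$. For $y=(p,w,A)\in T\M\times(0,\infty)$, define $\omega(y):=\ip{s(p)}w$ and the two flows
\[
\mathsf U_ay:=(p,\,w-as(p),\,A+a),\qquad \mathsf D_by:=(\gamma(t),\,\mu\gamma'(t),\,A),
\]
where $\gamma(\cdot)=\exp_p(\cdot\,w)$, $\mu=e^{-2\zeta b/A}$ and $t=\eta(1-\mu)$.

\begin{strategy}[Line search step-size]\label{st:2}
Let $e_k,e_k'$ be independent exponential variables with mean $1$. Given $y_k=(p_k,w_k,A_k)$, define $\alpha_k$, $z_k:=\mathsf U_{\alpha_k}y_k$, $b_k$ and $y_{k+1}:=\mathsf D_{b_k}z_k$ by
\begin{equation}\label{eq:clocks}
\int_0^{\alpha_k}\big[1+\omega_-(\mathsf U_ay_k)\big]da=e_k',\qquad
\int_0^{b_k}\big[1+\omega_+(\mathsf D_bz_k)\big]db=e_k.
\end{equation}
Thus $A_{k+1}=A_k+\alpha_k$, $\mu_k=e^{-2\zeta b_k/A_{k+1}}$ and $t_k=\eta(1-\mu_k)$.
\end{strategy}

The first equation in \eqref{eq:clocks} is piecewise quadratic in $\alpha_k$. Lemma~\ref{lem:cost} shows that $t_k$ can be sampled exactly with a bounded average number of oracle calls.

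\subsection{Exogenous Step-size and Lower Bounded Ricci Curvature}
{\it In this subsection we assume only that $\Ric\ge(n-1)\kappa$.} Given $\epsilon\in(0,1)$ and $J\ge\ln(n\zeta/\epsilon)$, set
\begin{equation}\label{eq:par}
D:=n\zeta^2J^4,\qquad\Theta:=\frac{R^2}{n\zeta^2J^3},\qquad m:=D^2J^3,\qquad\sigma:=\frac1{nJ^2},\qquad I:=\lceil\log_2(1/\epsilon)\rceil.
\end{equation}

\begin{algo}[Schedule of runs]\label{alg:2}
For $i=0,\dots,I-1$ perform the following {\it stage}, and then return $x_I$.
\begin{description}
\item[Step 1.] Set $\beta:=2^iD/R$, $\rho:=1/(2\beta J^2)$ and $\theta_0:=\sigma^3\rho^2$. Draw $X(\theta_0)$ uniformly from $B[x_i,\rho]$.
\item[Step 2.] Draw a Poisson process of intensity $m/\theta$ on $[\theta_0,\Theta]$. Keep $X(\cdot)$ constant between its points. At each point $\theta$, replace $X$ by the output of a $(\beta,\sqrt{n\theta/m})$-run from $X$.
\item[Step 3.] Draw $\bar\theta$ uniformly from $[\theta_0,\Theta]$ and set $x_{i+1}:=X(\bar\theta)$.
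\end{description}
\end{algo}

We first analyze one stage, started from a point $x$ such that
\begin{equation}\label{eq:start}
\beta f(x)\le D,\qquad d(x,q)\le2R.
\end{equation}
The aim is to show that it is likely to end in the closed set
\[
\Omega:=\{p\in\M~:~\beta f(p)\le D/2,\ \ d(p,q)\le d(x,q)+2R/J\}.
\]
Since $D/R\le\beta\le D/(\epsilon R)$, we have
\begin{equation}\label{eq:sizes}
\rho\le R/J,\qquad\hk\rho\le1,\qquad\theta_0\le\Theta/2,\qquad\ln(R/\rho)+\ln(\Theta/\theta_0)\le CJ.
\end{equation}
Until the last part of the proof of Lemma~\ref{lem:stage}, the runs use $\nabla V/\beta$ in place of $s$, where $V$ is any smooth function with
\begin{equation}\label{eq:V}
\beta f\le V\le\beta f+1,\qquad\|\nabla V\|\le2\beta,\qquad\nabla^2V\ge-R^{-2}.
\end{equation}
Proposition~\ref{pr:heat} then applies with $\lambda=n\zeta^2/R^2\le1/\Theta$. Let $\hat\pi$ be the measure on $S\M$ with marginal $\pi$ and the uniform probability on each fibre. Put $\nu:=\nabla V/\|\nabla V\|$, with $\nu:=0$ where $\nabla V=0$. For smooth $g$ define
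\[
\cH g(p,v):=\nabla^2g(v,v)-2\ip\nu v_-^2\,\ip{\nabla V}{\nabla g}.
\]
The mean of $\cH g$ over each fibre is $\cL g/n$. Let $p'$ be the output of a $(\beta,\ell)$-run, and let $\E_{p,v}$ denote expectation given $(p_0,w_0)=(p,v)$. The following identity expresses $\cL$ exactly in terms of runs.

\begin{lemma}\label{lem:id}
Let $g$ be smooth, with $g$, $\|\nabla g\|$ and $\|\nabla^2g\|$ in $L^1(\pi)$. For every bounded Borel function $\varphi$,
\[
\frac{\ell^2}n\int\varphi\,\cL g\,d\pi=\int(g-\ell^2\cH g)\,\E_{p,v}[\varphi(p')-\varphi(p)]\,d\hat\pi .
\]
\end{lemma}
\begin{proof}
Let $c:=2\beta+1/\ell$. Let $\mathsf F$ and $\mathsf C$ be the Markov kernels on $S\M$ of one geodesic step and of one attempted reflection. The kernel of a run is
\[
\mathsf K=\frac1{c\ell}\,\mathsf F\sum_{j\ge0}\Big(\frac{2\beta}c\,\mathsf C\mathsf F\Big)^j .
\]
Let $G:=g-\ell\ip{\nabla g}v$, and let $Z$ be the generator of the geodesic flow $\Phi_t$. The Liouville density of $G\hat\pi$ is $\tilde G=Ge^{-V}$. Both $\tilde G$ and $Z\tilde G$ are integrable, and $\Phi_t$ preserves the Liouville measure. Hence
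$\int_0^\infty ce^{-ct}(c\tilde G+Z\tilde G)\circ\Phi_{-t}\,dt=c\tilde G$ in $L^1$, that is,
\[
\big[(cG+ZG-\ip{\nabla V}vG)\hat\pi\big]\mathsf F=c\,G\hat\pi .
\]
Write $G^\flat(p,v):=G(p,v-2\ip\nu v\nu)$. Reflections preserve $\hat\pi$, so
\[
2\beta\,[G\hat\pi]\mathsf C=\big(2\beta G-\ip{\nabla V}v_+G+\ip{\nabla V}v_-G^\flat\big)\hat\pi .
\]
Therefore the function $G_0:=G+\ell ZG+\ell\ip{\nabla V}v_-(G-G^\flat)$ satisfies
\[
[G_0\hat\pi]\mathsf F=c\ell\,[G\hat\pi]\Big(\mathrm{Id}-\frac{2\beta}c\,\mathsf C\mathsf F\Big),
\]
and so $[G_0\hat\pi]\mathsf K=G\hat\pi$. Substituting $G$ gives $G_0=g-\ell^2\cH g$. The fibre means of $G$ and $G_0$ are $g$ and $g-\ell^2\cL g/n$. Integrating $\varphi$ against $G\hat\pi-G_0\hat\pi$ proves the lemma.
\end{proof}

We shall compare the law of $X(\theta)$ with $g_\theta\pi$, where
\[
B:=B[x,\rho],\qquad M:=1/\pi(B),\qquad g_0:=M\mathbf 1_B,\qquad g_\theta:=P_\theta g_0 .
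\]

\begin{lemma}\label{lem:heat}
The following inequalities hold:
\begin{itemize}
\item[(i)] $\E\int_{\M\setminus\Omega}g_{\bar\theta}\,d\pi\le C/J$;
\item[(ii)] $\|g_{\theta_0}-g_0\|_1\le C/J^2$;
\item[(iii)] $\int g_\theta\ln^2(M/g_\theta)\,d\pi\le CD^2$ for $0<\theta\le\Theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $r=d(\cdot,o)$, $a\ge0$ and $\phi=(r-a)_+^2$. Proposition~\ref{pr:comp} gives, in the sense of distributions,
\[
\cL\phi\le\Xi:=2n+2(r-a)_+\big(n\hk-\ip{\nabla V}{\nabla r}\big).
\]
Consequently,
\begin{equation}\label{eq:mom}
\int\phi\,g_\theta\,d\pi\le\int\phi\,g_0\,d\pi+\int_0^\theta\!\!\int\Xi\,g_{\theta'}\,d\pi\,d\theta'.
\end{equation}
To justify this, pair $g_\theta$ with the inequality $\cL\min\{\phi,j\}\le\Xi\mathbf 1_{\{\phi<j\}}$, noting that $\min\{\phi,j\}$ is constant outside a compact set and that mass is conserved. Since $|\Xi|$ is at most a multiple of $1+\phi$, Gronwall's inequality bounds the integrals uniformly in $j$, and we can let $j\to\infty$.

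(i) Take $o=q$. Applying \eqref{eq:V} along a minimal geodesic to $q$ yields
\begin{equation}\label{eq:radial}
r\ip{\nabla V}{\nabla r}\ge V-1-r^2/(2R^2)\qquad\text{a.e.}
\end{equation}
Take $a=d(x,q)+\rho\le3R$. Then $\phi=0$ on $B$, and \eqref{eq:radial} with $V\ge0$ gives $\Xi\le Cn(1+\zeta^2\phi/R^2)$. By \eqref{eq:mom} and Gronwall's inequality, $\int\phi g_\theta\,d\pi\le Cn\Theta\le CR^2/J^3$ for $\theta\le\Theta$. Hence the set $\{r>a+R/J\}$ has $g_\theta\pi$-measure at most $C/J$, and
\begin{equation}\label{eq:second}
\int d^2(\cdot,q)\,g_\theta\,d\pi\le CR^2.
\end{equation}
Now take $a=0$, so that $\Xi\le2n+2n\hk r+2+r^2/R^2-2V$. Then \eqref{eq:mom} and \eqref{eq:second} give $\int_0^\Theta\!\int Vg_\theta\,d\pi\,d\theta\le CR^2$. Thus $\E\int\beta fg_{\bar\theta}\,d\pi\le CR^2/\Theta=CD/J$, and Markov's inequality completes the proof of (i).

(ii) Take $o=x$ and $a=(1-\sigma)\rho$. The oscillation of $V$ on $B$ is at most $2/J^2$, so \eqref{eq:BG} gives $\pi(B\setminus B[x,a])\le Cn\sigma\pi(B)$. Hence $\int\phi g_0\,d\pi\le Cn\sigma^3\rho^2$. Since $2\beta\rho\le1$ and $\hk\rho\le1$, we have $\Xi\le Cn(1+\phi/\rho^2)$, and Gronwall's inequality yields $\int\phi g_{\theta_0}d\pi\le Cn\sigma^3\rho^2$. Finally, $g_{\theta_0}\le M$ everywhere and $\phi\ge\sigma^2\rho^2$ outside $B$. Therefore
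\[
\|g_{\theta_0}-g_0\|_1=2\int_{\M\setminus B}g_{\theta_0}\,d\pi\le Cn\sigma=C/J^2 .
\]

(iii) Let $r=d(\cdot,x)$, $c=n\zeta/R$ and $Y=\int e^{-cr}d\vol$. Since $n\hk\le c/2$, \eqref{eq:BG} gives
\[
Y=\int_0^\infty ce^{-cb}\vol B[x,b]\,db\le\Big(1+\int_0^\infty ce^{-cb/2}(b/\rho)^n\,db\Big)\vol B\le3(R/\rho)^n\vol B .
\]
On $B$ we have $V\le D+2$, so $\ln(MY)\le CD$ by \eqref{eq:sizes}. The function $\chi=e^{-cr}/Y$ satisfies $\int\chi\,d\pi\le1$, and
\[
0\le\ln(M/g_\theta)\le CD+cr+\big(\ln(\chi/g_\theta)\big)_+ .
\]
Square and integrate, using \eqref{eq:second} and $(\ln z)_+^2\le z$.
\end{proof}

The next lemma controls the term $\cH g$ of Lemma~\ref{lem:id}. It takes the place of Toponogov's theorem.

\begin{lemma}\label{lem:H}
The map $\theta\mapsto g_\theta$ is absolutely continuous from $[\theta_0,\Theta]$ to $L^1(\pi)$, with derivative $\cL g_\theta$. Lemma~\ref{lem:id} applies to $g_\theta$ for almost every $\theta$, and
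\[
n^2\int_{\theta_0}^\Theta\theta\int\frac{(\cH g_\theta)^2}{g_\theta}\,d\hat\pi\,d\theta\le CD^2J .
\]
\end{lemma}
\begin{proof}
Write $g=g_\theta$ and set
\[
u:=\sqrt g,\qquad W:=\frac{\|\nabla u\|^2}u,\qquad S:=\nabla^2u-\frac{\nabla u\otimes\nabla u}u,\qquad\cE(\theta):=\|\nabla u\|_2^2 .
\]
Then $\partial_\theta u=\cL u+W$ and $W=u\|\nabla\ln g\|^2/4$. Since $\|u\|_2=1$, Proposition~\ref{pr:heat}(c) and Lemma~\ref{lem:heat}(iii) give
\begin{equation}\label{eq:W}
\cE(\theta)=\int uW\,d\pi\le\|W\|_2\le CD/\theta .
\end{equation}
Thus, on $[\theta_0,\Theta]$, $u$ is an $L^2$ solution of a heat equation with $L^2$ source and initial datum of finite energy. As $C_c^\infty$ is a core for $\cL$, it is given by Duhamel's formula. By maximal $L^2$ regularity for self-adjoint operators, $u$ lies in the domain of $\cL$ for a.e.\ $\theta$, both $\cL u$ and $\partial_\theta u$ are square integrable in space and time, and $\cE$ is absolutely continuous with
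\begin{equation}\label{eq:E}
-\cE'=2\int\cL u\,(\cL u+W)\,d\pi\ge\|\cL u\|_2^2-\|W\|_2^2 .
\end{equation}
The first two assertions now follow from $g=u^2$, Proposition~\ref{pr:heat}(b) and the Cauchy--Schwarz inequality.

The field $W\nabla u$ and its weighted divergence are integrable, and $\M$ is complete. We may therefore integrate by parts:
\[
\int W\cL u\,d\pi=\int\Big(W^2-\frac2u\nabla^2u(\nabla u,\nabla u)\Big)d\pi=\|S\|_2^2-\|\nabla^2u\|_2^2 .
\]
With Proposition~\ref{pr:heat}(b) and the equality in \eqref{eq:E}, this gives
\begin{equation}\label{eq:S}
\|S\|_2^2\le-\cE'/2+\lambda\cE .
\end{equation}
Next, $\ip{\nabla V}{\nabla u}=\Delta u-\cL u=\tr S+W-\cL u$, and so
\[
\frac{\cH g}u=2S(v,v)+\frac{4\ip{\nabla u}v^2}u-4\ip\nu v_-^2\,(\tr S+W-\cL u).
\]
On the unit sphere, the mean of $S(v,v)^2$ is at most $\|S\|^2/n$, and that of $\ip av^4$ is at most $3\|a\|^4/n^2$. Also $(\tr S)^2\le n\|S\|^2$. Hence
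\[
n^2\int\frac{(\cH g)^2}g\,d\hat\pi\le C\big(n\|S\|_2^2+\|W\|_2^2+\|\cL u\|_2^2\big).
\]
Multiply by $\theta$, insert \eqref{eq:E} and \eqref{eq:S}, and integrate over $[\theta_0,\Theta]$. By \eqref{eq:W}, \eqref{eq:sizes} and $\lambda\Theta\le1$,
\[
-\int\theta\cE'\le\theta_0\cE(\theta_0)+\int\cE\le CDJ,\qquad\int\theta\lambda\cE\le CD,\qquad\int\theta\|W\|_2^2\le CD^2J .
\]
The result follows because $n\le D$.
\end{proof}

\begin{lemma}\label{lem:stage}
Under \eqref{eq:start}, a stage of Algorithm~\ref{alg:2} ends in $\Omega$ with probability at least $1-C/J$.
\end{lemma}
\begin{proof}
Geodesic steps and reflections preserve the Liouville measure, so all iterates have absolutely continuous laws. This is true both for $\nabla V/\beta$ and for $s$.

Consider first the runs driven by $V$, and let $h_\theta$ be the $\pi$-density of $X(\theta)$. With $\ell^2=n\theta/m$, the forward equation of the jump process $X$ holds in $L^1(\pi)$ and reads
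\[
\int\varphi\,\partial_\theta h_\theta\,d\pi=\frac m\theta\int h_\theta\,\E_{p,v}[\varphi(p')-\varphi(p)]\,d\hat\pi
\]
for bounded $\varphi$. By Lemma~\ref{lem:id}, the same formula gives $\int\varphi\,\partial_\theta g_\theta\,d\pi$ when $h_\theta$ is replaced by $g_\theta-\ell^2\cH g_\theta$ on the right. Dropping subscripts, define
\[
\Psi(\theta):=\int\frac{(h-g)^2}{h+g}\,d\pi,\qquad a:=\frac{h-g}{h+g}\in[-1,1].
\]
Then $\frac12\|h-g\|_1^2\le\Psi\le\|h-g\|_1$. The partial derivatives of the integrand with respect to $h$ and $g$ are the bounded functions $2a-a^2$ and $-2a-a^2$. Evaluate $a,h,g$ at $p$ and put $a':=a(p')$. Then
\[
h\,[2(a'-a)-(a'^2-a^2)]+g\,[-2(a'-a)-(a'^2-a^2)]=-(h+g)(a'-a)^2 .
\]
Moreover, $a\mapsto2a+a^2$ is $4$-Lipschitz on $[-1,1]$. The chain rule therefore gives, for a.e.\ $\theta$,
\[
\Psi'\le\frac m\theta\int\E_{p,v}\big[-g\,(a'-a)^2+4\ell^2|\cH g|\,|a'-a|\big]d\hat\pi\le\frac{4n^2\theta}m\int\frac{(\cH g)^2}g\,d\hat\pi .
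\]
Since $V$ oscillates by at most $2/J^2$ on $B$, we have $\|h_{\theta_0}-g_0\|_1\le C/J^2$. So $\Psi(\theta_0)\le C/J^2$ by Lemma~\ref{lem:heat}(ii). Lemma~\ref{lem:H} and $m=D^2J^3$ now give $\Psi\le C/J^2$, and hence $\|h_\theta-g_\theta\|_1\le C/J$, on all of $[\theta_0,\Theta]$. Together with Lemma~\ref{lem:heat}(i), this proves the claim for every $V$ satisfying \eqref{eq:V}.

It remains to pass to $f$. By Proposition~\ref{pr:GW} there are functions $V_j$ satisfying \eqref{eq:V} and converging uniformly to $\beta f$. Suppose that $f$ is differentiable at $p$ and that $p^j\to p$. Every limit point $\xi$ of $\nabla V_j(p^j)$ satisfies
\[
\beta f(\exp_pv)\ge\beta f(p)+\ip\xi v-\|v\|^2/(2R^2),\qquad\forall~v\in T_p\M,
\]
and so $\nabla V_j(p^j)\to\beta s(p)$. Almost surely, the stage driven by $s$ has finitely many iterates, and $f$ is differentiable at all of them by Rademacher's theorem. Couple it with the stages driven by $V_j$ as follows. Use the same initial point, times, stopping decisions and uniform variables deciding the reflections, and match the initial directions of the runs by parallel transport. Ties in the reflection tests have probability zero, and a reflection occurs only where $s\ne0$. By induction, all iterates converge almost surely as $j\to\infty$. Since $\Omega$ is closed, the probability bound passes to the limit.
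\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:ricci}
Assume that $\Ric\ge(n-1)\kappa$ and that $f$ is convex, $\tau$-Lipschitz and has a minimizer in $B[x_0,R]$. Let $\epsilon\in(0,1)$ and $J=C_0\ln(n\zeta/\epsilon)$, where $C_0$ is a sufficiently large universal constant. Then, with probability at least $1/2$, Algorithm~\ref{alg:2} returns a point with
\[
f(x_I)-f^*\le\epsilon\tau R .
\]
The expected total number of iterations is at most $Cn^2\zeta^3J^8\big(\epsilon^{-1}+\zeta J^5\big)$.
\end{theorem}
\begin{proof}
We have $I\le2J/C_0$ and $f(x_0)\le R$. Let $C_0\ge4$. As long as every stage ends in its set $\Omega$, we have $f(x_i)\le2^{-i}R$ and $d(x_i,q)\le R+2iR/J\le2R$, so \eqref{eq:start} holds at the next stage. By Lemma~\ref{lem:stage}, whose constant does not depend on $C_0$, some stage fails with probability at most $CI/J\le2C/C_0$. This is at most $1/2$ for large $C_0$.

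The expected number of iterations in stage $i$ is
\[
\int_{\theta_0}^\Theta\frac m\theta\Big(1+2\beta\sqrt{n\theta/m}\Big)d\theta\le CmJ+4\beta\sqrt{nm\Theta}=CD^2J^4+2^{i+2}D^2/\zeta .
\]
Summing over $i<I$ and using \eqref{eq:par} gives the stated bound.
\end{proof}

\begin{remark}
The step-sizes in Algorithm~\ref{alg:2} can be drawn in advance, and no function values are used. The best of $\lceil\log_2(1/\delta)\rceil$ independent outputs is an $\epsilon$-solution with probability at least $1-\delta$.
\end{remark}

\subsection{Line Search Step-size and Lower Bounded Sectional Curvature}
{\it In this subsection the sectional curvature is at least $\kappa$, and Algorithm~\ref{alg:1} uses Strategy~\ref{st:2}.} Fix $\delta\in(0,1)$ and integers $N\ge K\ge2$ with
\begin{equation}\label{eq:K}
K\ge80n\zeta\ln N+2\ln(1/\delta),\qquad\text{and set}\qquad\eta:=R/\sqrt{\zeta K}.
\end{equation}
We begin with $K$ ordinary subgradient steps $x_{j+1}=\exp_{x_j}(-\eta s(x_j))$. By Lemma~\ref{lem:hinge}, \eqref{eq:sub} and induction,
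\[
d^2(x_{j+1},q)\le d^2(x_j,q)-2\eta f(x_j)+R^2/K,\qquad j<K.
\]
Hence the best point $\hat x$ among $x_0,\dots,x_{K-1}$ satisfies
\begin{equation}\label{eq:warm}
d(\hat x,q)\le\sqrt2R,\qquad f(\hat x)\le R\sqrt{\zeta/K}=\zeta\eta .
\end{equation}
We then draw $p_0$, $w_0$ and $A_0$ uniformly from $B[\hat x,\eta]$, the unit ball of $T_{p_0}\M$ and $[K,K+1]$, respectively.

Write $f_k:=f(p_k)$. Differentiating along the two flows gives
\begin{equation}\label{eq:work}
\Gamma_k:=\int_0^{b_k}\omega(\mathsf D_bz_k)\,db=\frac{A_{k+1}}{2\zeta\eta}(f_{k+1}-f_k),\qquad
-\int_0^{\alpha_k}\omega(\mathsf U_ay_k)\,da=\frac{\|v_k\|^2-\|w_k\|^2}2 .
\end{equation}
Choose $\xi_k\in T_{p_k}\M$ with $\exp_{p_k}\xi_k=q$ and $\|\xi_k\|=d(p_k,q)$, and define
\[
E_k:=\|\xi_k\|^2-2\eta\ip{\xi_k}{w_k}+\zeta\eta^2\|w_k\|^2,\qquad
Q_k:=\sum_{j<k}\Big(\Gamma_j+\frac{\|v_j\|^2-\|w_j\|^2}2\Big).
\]
In the next inequality $Q_k$ plays the role that $\sum t_k^2$ has in \eqref{eq:FLP}.

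\begin{lemma}\label{lem:lyap}
If $p_k,p_{k+1}\in B[q,5R]$, then
\[
E_{k+1}+\eta A_{k+1}f_{k+1}+\eta\alpha_kf_k\le E_k+\eta A_kf_k+2\zeta\eta^2(Q_{k+1}-Q_k).
\]
\end{lemma}
\begin{proof}
Put $t=t_k$, $c=\zeta\|v_k\|^2$, $a=-2\ip{\xi_k}{v_k}$ and $a'=-2\ip{\xi_{k+1}}{\gamma_k'(t)}$. Lemma~\ref{lem:hinge}, applied at both ends of the step, gives
\[
\|\xi_{k+1}\|^2\le\|\xi_k\|^2+at+ct^2,\qquad\|\xi_k\|^2\le\|\xi_{k+1}\|^2-a't+ct^2 .
\]
Adding them yields $a'\le a+2ct$. Since $\eta w_{k+1}=(\eta-t)\gamma_k'(t)$ and $t<\eta$, we obtain
\[
E_{k+1}=\|\xi_{k+1}\|^2+(\eta-t)a'+c(\eta-t)^2\le\|\xi_k\|^2+\eta a+c\eta^2 .
\]
By \eqref{eq:sub}, $\ip{s_k}{\xi_k}\le-f_k$. So the right-hand side is at most $E_k-2\eta\alpha_kf_k+\zeta\eta^2(\|v_k\|^2-\|w_k\|^2)$. Now use \eqref{eq:work} and $A_{k+1}=A_k+\alpha_k$.
\end{proof}

We bound $Q_k$ by a volume argument. Let $\mathsf m$ be the product of the Liouville measure on $T\M$ and the Lebesgue measure in $A$. Let $\varrho$ be the constant value of the $\mathsf m$-density of $y_0$ on its support, and put $T_k:=\sum_{j<k}b_j/A_{j+1}$.

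\begin{lemma}\label{lem:fluct}
For every Borel set $\mathcal G$ and every $k\ge1$,
\[
\E\left[\frac{e^{Q_k-2n\zeta T_k}\,\mathbf 1_{\mathcal G}(y_k)}{1+\omega_+(y_k)}\right]\le\varrho\,\mathsf m(\mathcal G).
\]
\end{lemma}
\begin{proof}
Let $\int_{\mathsf U,j}$ and $\int_{\mathsf D,j}$ denote integrals along the arcs from $y_j$ to $z_j$ and from $z_j$ to $y_{j+1}$. By \eqref{eq:clocks}, the joint density of $(y_0,\alpha_0,b_0,\dots,\alpha_{k-1},b_{k-1})$ is at most
\[
\varrho\prod_{j<k}[1+\omega_-(z_j)]\,e^{-\int_{\mathsf U,j}(1+\omega_-)}\,[1+\omega_+(y_{j+1})]\,e^{-\int_{\mathsf D,j}(1+\omega_+)} .
\]
By \eqref{eq:work}, $Q_k=\sum_{j<k}(\int_{\mathsf D,j}\omega-\int_{\mathsf U,j}\omega)$. Since $\omega=\omega_+-\omega_-$, the density multiplied by $e^{Q_k}/(1+\omega_+(y_k))$ is at most
\begin{equation}\label{eq:rev}
\varrho\prod_{j<k}[1+\omega_+(y_j)]\,e^{-\int_{\mathsf U,j}(1+\omega_+)}\,[1+\omega_-(z_j)]\,e^{-\int_{\mathsf D,j}(1+\omega_-)} .
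\end{equation}
The map $\mathsf U_a$ is a translation in $(w,A)$, so it preserves $\mathsf m$. The map $\mathsf D_b$ is a geodesic flow followed by a dilation of the fibres, and has Jacobian $e^{-2n\zeta b/A}$. Thus, for fixed durations, $y_0\mapsto y_k$ is injective with Jacobian $e^{-2n\zeta T_k}$. Change variables from $y_0$ to $y_k$, which absorbs this factor. For fixed $y_k$, the earlier states are obtained by running the flows backwards. Integrate \eqref{eq:rev} in the order $\alpha_0,b_0,\alpha_1,\dots,b_{k-1}$. Each integral has the form $\int h(a)\exp(-\int_0^ah)\,da\le1$ with $h\ge0$. Integration over $y_k\in\mathcal G$ finishes the proof.
\end{proof}

The next lemma will show that $A_k$ grows linearly.

\begin{lemma}\label{lem:alpha}
We have $\E[e^{-\alpha_k}\mid y_k]\le1-\dfrac1{3(1+\omega_-(y_k))}$ and $\E[e^{\Gamma_k/4-\alpha_{k+1}}\mid z_k]\le\dfrac89$.
\end{lemma}
\begin{proof}
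Let $c=2+\omega_-(y_k)$. Since $\omega_-(\mathsf U_ay_k)\le\omega_-(y_k)+a$,
\[
1-\E[e^{-\alpha_k}\mid y_k]=\int_0^\infty e^{-a}\,\mathbb P(\alpha_k>a\mid y_k)\,da\ge\int_0^\infty e^{-ca-a^2/2}\,da\ge\frac1c-\frac1{c^3}\ge\frac3{4c}.
\]
This implies the first inequality. For the second, let $h:=1+\omega_+-\omega/4$. Checking the cases $\omega\ge0$ and $\omega<0$ gives
\[
(1+\omega_+)\Big(1-\frac1{3(1+\omega_-)}\Big)\le\frac89\,h .
\]
By the first inequality and \eqref{eq:clocks}, the second expectation is therefore at most $\frac89\int_0^\infty h\exp(-\int_0^bh)\,db\le\frac89$, where $h$ is evaluated along $\mathsf D_bz_k$.
\end{proof}

\begin{lemma}\label{lem:cost}
The $K$ preliminary steps and the next $N-K$ iterations can be carried out exactly with at most $36N$ oracle calls in expectation.
\end{lemma}
\begin{proof}
Let $A=A_{k+1}$, $c=A/(2\zeta\eta)$ and $\psi(t)=\ip{s(\gamma_k(t))}{\gamma_k'(t)}$, which is nondecreasing. Draw an exponential variable $\bar e$ with mean $1$, and put $\bar\mu=\exp(-2\zeta\bar e/A)$ and $\bar t=\eta(1-\bar\mu)$. Consider a Poisson process of intensity $c$ on $(0,\bar t)\times(0,\infty)$. In \eqref{eq:clocks} we have $\omega_+\,db=c\,\psi_+\,dt$. Hence $t_k$ is distributed as the least abscissa of a Poisson point under the graph of $\psi$, or as $\bar t$ if there is no such point.

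To find it, start with $(l,r,h)=(0,\bar t,0)$, evaluate $\psi(r)$, and repeat the following loop. Increase $h$ by an exponential variable of rate $c(r-l)$. If $h\ge\psi(r)$, return $r$. Otherwise draw $t$ uniformly from $(l,r)$, evaluate $\psi(t)$, and set $r\leftarrow t$ if $h<\psi(t)$ and $l\leftarrow t$ if not. This scans the Poisson points by increasing height. By monotonicity of $\psi$, the points that it skips cannot affect the answer.

Let $h_1<h_2<\cdots$ be the heights generated when the stopping test is ignored. Each pass multiplies $r-l$ by a factor with conditional mean at most $3/4$. Also $\E[c\bar t/\bar\mu]=(1-2\zeta/A)^{-1}\le2$. Considering only the last increment of $h_i$, we get $\mathbb P(\bar\mu h_i\le i)\le2i(3/4)^{i-1}$, and these numbers sum to $32$. In particular, the loop terminates almost surely. The last pass that makes an evaluation has $h<\psi(t_k)$, whether or not it moves $r$. Since $\bar\mu\le\mu_k$, every pass $i$ that makes an evaluation therefore has $\bar\mu h_i<\omega(y_{k+1})$, so either $\bar\mu h_i\le i$ or $i<\omega(y_{k+1})$. Hence iteration $k$ needs at most $33+\E\,\omega_+(y_{k+1})$ calls on average, and these calls include $s_{k+1}$.

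Finally, we claim that
\[
\E\big[\tfrac12\|v_k\|^2-\tfrac12\|w_k\|^2\mid y_k\big]\le1-\omega_+(y_k)/3 .
\]
If $\omega(y_k)<0$, this holds because the difference is at most $e_k'$, by \eqref{eq:clocks} and \eqref{eq:work}. Otherwise the difference is at most $-\alpha_k\omega(y_k)+(e_k')^2/2$, and $\E[\alpha_k\mid y_k]\ge1/3$ by Lemma~\ref{lem:alpha}. Since $\|w_{k+1}\|\le\|v_k\|$, summation gives $\sum_{k\le N-K}\E\,\omega_+(y_k)\le3N$. The total is at most $K+1+33(N-K)+3N\le36N$.
\end{proof}

\begin{theorem}\label{th:sec}
Assume that the sectional curvature is at least $\kappa$ and that $f$ is convex, $\tau$-Lipschitz and has a minimizer in $B[x_0,R]$. Under \eqref{eq:K}, with probability at least $1-\delta$,
\[
f(p_k)-f^*\le120\,\tau R\,\frac{\sqrt{\zeta K}}{K+k},\qquad k=0,1,\dots,N-K .
\]
The expected number of oracle calls is at most $36N$.
\end{theorem}
\begin{proof}
Let $\mathcal G:=\{(p,w,A):d(p,q)\le5R,\ \|w\|\le3\sqrt K,\ A\le N^2\}$. On $\mathcal G$ we have $1+\omega_+\le N$. By \eqref{eq:BG}, \eqref{eq:K} and \eqref{eq:warm},
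\[
\varrho\,\mathsf m(\mathcal G)\le\frac{\vol B[\hat x,7R]}{\vol B[\hat x,\eta]}(3\sqrt K)^nN^2\le(21\sqrt\zeta K)^ne^{2n\zeta}N^2\le N^{2n+2}e^{2n\zeta}.
\]
Consider the following four events:
\begin{itemize}
\item[(a)] $e_k'\le3K/4$ for all $k<N$;
\item[(b)] $\sum_{k<N-K}e_k/(K+k)\le2\ln N$;
\item[(c)] $A_{k+1}\ge(K+k)/9+\frac14\sum_{j<k}\Gamma_j$ for all $k$;
\item[(d)] no $k\in\{1,\dots,N\}$ has simultaneously $y_k\in\mathcal G$, $T_k\le36\ln N$ and $Q_k>K$.
\end{itemize}
Event (a) fails with probability at most $Ne^{-3K/4}$. Since $\E e^{ce_k}\le e^{2c}$ for $0\le c\le1/2$, the exponential of $K/2$ times the sum in (b) has mean at most $e^{K(\ln N-1)}$. So (b) fails with probability at most $e^{-K}$. By Lemma~\ref{lem:alpha}, $\exp\sum_{j<k}(\Gamma_j/4-\alpha_{j+1}+1/9)$ is a supermartingale. Its maximal inequality and $A_0\ge K$ show that (c) fails with probability at most $e^{-8K/9}$. By Lemma~\ref{lem:fluct}, (d) fails with probability at most $N^{72n\zeta+2n+4}e^{2n\zeta-K}\le N^{74n\zeta}e^{-K}$. By \eqref{eq:K}, each of the four bounds is at most $\delta/4$.

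Assume (a)--(d). We prove by induction that, for $k\le N-K$,
\begin{equation}\label{eq:ind}
E_k+\eta A_kf_k+\eta\sum_{j<k}\alpha_jf_j\le4R^2+2\zeta\eta^2Q_k\le6R^2 .
\end{equation}
For $k=0$, \eqref{eq:warm} gives $E_0\le(\sqrt2R+2\eta)^2+R^2/K\le2.5R^2$ and $\eta A_0f_0\le(K+1)(\zeta+1)\eta^2\le1.5R^2$.

Suppose that \eqref{eq:ind} holds up to some $k<N-K$. For $i\le k$, summation by parts in \eqref{eq:work} yields
\[
-\sum_{j<i}\Gamma_j=\frac1{2\zeta\eta}\Big(A_0f_0+\sum_{j<i}\alpha_jf_j-A_if_i\Big)\le\frac{7.5R^2}{2\zeta\eta^2}\le4K .
\]
By (c), $A_{i+1}\ge(K+i)/9-K$. Averaging this with $A_{i+1}\ge K$, we obtain
\begin{equation}\label{eq:A}
A_{i+1}\ge(K+i)/18,\qquad i\le k .
\end{equation}
Since $b_i\le e_i$, (b) now gives $T_{k+1}\le36\ln N$.

Completing squares shows that $E_k\ge(\zeta-1)\eta^2\|w_k\|^2$ and $E_k\ge(1-1/\zeta)\|\xi_k\|^2$. As $\zeta\ge5$, it follows that $\|w_k\|^2\le7.5K$ and $d^2(p_k,q)\le7.5R^2$. By (a), $\|v_k\|^2\le\|w_k\|^2+2e_k'\le9K$ and $A_{k+1}\le N^2$. Moreover, $d(p_{k+1},q)\le\sqrt{7.5}R+3\eta\sqrt K<5R$. Hence $y_{k+1}\in\mathcal G$, and (d) gives $Q_{k+1}\le K$. Lemma~\ref{lem:lyap} and $\zeta\eta^2K=R^2$ yield \eqref{eq:ind} for $k+1$.

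By \eqref{eq:A} and $A_0\ge K$, we have $A_k\ge(K+k)/20$ for all $k\le N-K$. Then \eqref{eq:ind} gives $f_k\le120R^2/(\eta(K+k))$, which is the stated inequality. The last assertion is Lemma~\ref{lem:cost}.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:sec} on $\M$ and $f$, for $\epsilon\in(0,1)$ an $\epsilon$-solution is found with probability at least $1/2$ using, in expectation, a number of oracle calls of order
\[
\frac\zeta\epsilon\,\min\Big\{\frac1\epsilon,\ \sqrt{n\ln(n\zeta/\epsilon)}\Big\}.
\]
\end{corollary}
\begin{proof}
Given $N\ge2$, let $K=\lceil80n\zeta\ln N+2\ln2\rceil$. If $K\le N$, apply Theorem~\ref{th:sec}. Otherwise perform only the preliminary steps, with $N$ in place of $K$, and use \eqref{eq:warm}. In both cases the error is at most $120\tau R\sqrt{\zeta\min\{K,N\}}/N$. This is at most $\epsilon\tau R$ for some $N$ of the stated order.
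\end{proof}

\section{Examples}\label{sec:ex}
The first example separates the two curvature hypotheses. The second is the application considered in \cite{FLP}.

\begin{example}[Sectional curvature unbounded below]
Let $(\mathcal K,g_{\mathcal K})$ be compact and Ricci-flat but not flat, for instance a K3 surface with a Calabi--Yau metric. Endow $\M=\mathbb R\times\mathcal K\times\mathbb R^j$ with the complete metric $dt^2+e^{2t}g_{\mathcal K}+dz^2$. Then $\Ric\ge-(n-1)$. A plane tangent to $\mathcal K$ with curvature $c<0$ in $\mathcal K$ has curvature $ce^{-2t}-1$ in $\M$, so \eqref{eq:FLP} does not apply. Since $\nabla^2t\ge0$, every Lipschitz convex function of $(t,z)$ that is nondecreasing in $t$ is convex on $\M$. If it attains its minimum, Theorem~\ref{th:ricci} applies with $\kappa=-1$. The bound is unchanged when $g_{\mathcal K}$ is shrunk, although the sectional curvature near $x_0$ then becomes arbitrarily negative.
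\end{example}

\begin{example}[Feasibility for positive definite matrices]
Let $\M$ be the manifold of $r\times r$ positive definite matrices with the affine-invariant metric. Here $n=r(r+1)/2$, and one can take $\kappa=-1/2$. Let $f_1,\dots,f_l$ be convex and $1$-Lipschitz. Suppose that some $q\in B[x_0,R]$ has $f_i(q)\le-c$ for all $i$, where $0<c<R$. Corollary~\ref{cor}, applied to $f=\max\{f_1,\dots,f_l,-c\}$ with $\epsilon=c/R$, yields a point satisfying all the inequalities $f_i\le0$ after $\tilde O(r\zeta R/c)$ oracle calls. The bound \eqref{eq:FLP} requires order $\zeta R^2/c^2$ calls.
\end{example}

\section{Conclusion}\label{sec:con}
With momentum and random step-sizes, the Riemannian subgradient method attains the rate $1/N$ up to logarithms, at a polynomial price in the dimension. A lower bound on the Ricci curvature is enough for this. The result bears on the question raised at the end of \cite{FLP} about step-size rules when the sectional curvature is unbounded below: control of individual geodesics can be replaced by control of the law of the iterates. We have not optimized the constants or the exponents in Theorem~\ref{th:ricci}, and we make no claim about practical performance. We do not know whether the factor $\zeta\sqrt n$ of Theorem~\ref{th:sec} can be attained under the Ricci hypothesis, or whether randomization is needed.

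\end{document}
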